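# The Price of an Inexact Countdown for Autonomous Vehicles Approaching a Traffic Light

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng and Cassandras derived the time- and energy-optimal speed profile of a vehicle approaching a traffic light with known switching times, and noted that it can be re-calculated on line. This paper asks how far re-calculation can be improved when a switching time is announced only as a window that narrows as the switch approaches. We assume that the nominal optimum is unique and nondegenerate, and that it crosses at an edge of a green interval at a speed strictly between positive speed limits. For a small initial width $\varepsilon$ and any continuous monotone bound on the later widths, we show that the least worst-case regret of a deterministic policy is $\Phi+O(\varepsilon\sqrt\Phi)$, where $\Phi$ is an explicit integral. The lower bound comes from a two-point martingale and is matched by a switching controller. We obtain a similar formula for re-calculation. Whenever $\Phi/\varepsilon^2\to\infty$, the regret of re-calculation can be reduced asymptotically by a factor of at most 16, and this factor is attained. For a width proportional to the remaining time, the optimal regret has order $\varepsilon^{3/2}$ and the factor is $12\sqrt3/5$.

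## I. Introduction

Braking and idling at signalized intersections waste both time and energy. A connected vehicle that receives the signal timing in advance can avoid much of this waste by adjusting its speed early. Meng and Cassandras [1] solved the resulting Economical Arrival and Departure (ECO-AND) problem analytically for one light. If the unconstrained optimal arrival falls on red, their vehicle crosses exactly at the end of the preceding green interval or at the start of the next. Several lights are treated in [2], and closed forms for the constrained fixed-time problem are developed further in [3]. One advantage claimed in [1] for an analytical solution is that it can be re-calculated whenever circumstances change.

This paper concerns the change to which such a solution is most exposed, a change in the switching time at which it aims. An actuated light announces an earliest and a latest switching time and revises them as the switch approaches. Hao et al. [4] built an eco-approach system on these two bounds. Probabilistic timing has been handled by numerical dynamic programming in [5]–[8]. The simulations of Shafik et al. [9] indicate that reliable predictions matter most when the switch is near the vehicle's arrival. Balázs et al. [10] rigorously minimize the expected delay at a red light of random duration, with no energy cost and no revised announcements. The closest mathematical work we know is that of Bank et al. [11], who steer a single integrator at quadratic cost to a gradually revealed random target. They characterize how fast the target must be revealed for the expected cost to be finite. Their terminal constraint is an equality, whereas a traffic light imposes an inequality.

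These works do not determine the least possible loss for a countdown of given accuracy, nor how much re-calculation adds to that loss. We answer both questions for small initial uncertainty $\varepsilon$, deterministic policies and worst-case regret. We assume a unique, nondegenerate nominal optimum that crosses at a green edge at a speed strictly inside the limits (Assumption 1). The contributions are the following.

- For every accuracy profile of the countdown, we prove a lower bound for all policies and construct a controller that matches it. Both equal an explicit quantity $\Phi$ up to $O(\varepsilon\sqrt\Phi)$, uniformly in the profile.
- We compute the worst-case regret of re-calculation to the same precision. When $\Phi/\varepsilon^2\to\infty$, it is at most $16+o(1)$ times the optimum, and 16 cannot be lowered.
- If the window narrows like the $\alpha$-th power of the remaining time, the optimal regret has order $\varepsilon^{3/(3-\alpha)}$ for $\alpha<3/2$ and $\varepsilon^2\ln(1/\varepsilon)$ for $\alpha=3/2$, with explicit constants. It is $O(\varepsilon^2)$ for $\alpha>3/2$.

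Section II sets up the model. Section III treats optimal policies, re-calculation, power laws, and crossing at a speed limit, where the rates change. Section IV evaluates the formulas on an example from [1], and Section V concludes.

## II. Problem Formulation

We use the vehicle model of [1]:
$$\dot x=v,\qquad \dot v=u,\qquad x(0)=0,\qquad v(0)=v_0, \tag{1}$$
$$0<v_{\min}\le v\le v_{\max},\qquad u_{\min}\le u\le u_{\max}, \tag{2}$$
where $u_{\min}<0<u_{\max}$. The light is at position $l$, and the crossing time $t_p$ is defined by $x(t_p)=l$. A control is *admissible* if (2) holds on $[0,t_p]$. Controls are extended by zero beyond their interval of definition, and $\|\cdot\|$ is the $L^2$ norm. The set $\mathcal G$ of green times is a locally finite union of disjoint closed intervals of positive length.

**Problem 1** (ECO-AND [1]). Given $\rho_t\ge0$ and $\rho_u>0$, minimize
$$J(u)=\rho_tt_p+\rho_u\int_0^{t_p}u^2\,dt$$
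over admissible controls with $t_p\in\mathcal G$.

Let $F(\theta)$ be the least cost of an admissible control with $t_p=\theta$, or $+\infty$ if there is none. By weak compactness, $F$ is lower semicontinuous. It is infinite outside $[l/v_{\max},l/v_{\min}]$.

Fix a switching time $\tau_0>0$. Put $\omega=1$ if it starts a green interval and $\omega=-1$ if it ends one. Write $\operatorname{sat}$ for the projection onto $[u_{\min},u_{\max}]$.

**Assumption 1.**

(i) $\tau_0$ is the unique minimizer of $F$ on $\mathcal G$.

(ii) The optimal control is $\bar u(t)=\operatorname{sat}(\bar c(\tau_0-t))$ on $[0,\tau_0]$ for some $\bar c\in\mathbb R$, and its crossing speed $\bar v$ lies in $(v_{\min},v_{\max})$.

(iii) $\lambda:=\omega(\rho_t-2\rho_u\bar c\bar v)>0$.

Condition (ii) describes the fixed-time profiles of [1] that end on a linear arc below the upper speed limit and above the lower one. An initial phase of full acceleration or braking is allowed. Lemma 1 will show that $\lambda=\omega F'(\tau_0)$. Thus $\lambda$ is the cost per second of crossing deeper inside the green interval, and (iii) excludes only the borderline case $\lambda=0$.

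Now let the true switching time $\tau$ be an unknown point of $W_0=[\tau_0,\tau_0+\varepsilon]$. The green set $\mathcal G(\tau)$ is obtained from $\mathcal G$ by moving the endpoint $\tau_0$ to $\tau$. For $\theta$ near $\tau_0$, we have $\theta\in\mathcal G(\tau)$ if and only if $\omega(\theta-\tau)\ge0$.

An *accuracy profile* is a continuous nondecreasing function $\delta:[0,\infty)\to[0,\varepsilon]$ with $\delta(\tau_0)=\varepsilon$. A *scenario* consists of $\tau$ and closed windows $W(t)$ with $\tau\in W(t)\subseteq W_0$. The windows are nested, right-continuous in $t$, change finitely often, and satisfy
$$|W(t)|\le\delta(\tau-t)\quad(t<\tau),\qquad W(t)=\{\tau\}\quad(t\ge\tau). \tag{3}$$
The last condition means that the vehicle sees the light change. The *safe end* $\beta(t)$ of $W(t)$ is its right end if $\omega=1$ and its left end if $\omega=-1$.

A *policy* assigns to every scenario an admissible control with $t_p\in\mathcal G(\tau)$. It must be causal: scenarios with the same windows on $[0,t)$ receive the same control on $[0,t)$. Its *regret* in a scenario is
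$$R=J(u)-\min_{\mathcal G(\tau)}F,$$
the excess over the solution of Problem 1 with $\tau$ known from the start.

**Problem 2.** Given $\delta$, find $R^*$, the infimum over policies of the supremum of $R$ over scenarios.

The *re-calculation policy* acts at time 0 and whenever the window changes. It solves Problem 1 from the current state for $\mathcal G(\beta(t))$, the set of times that are certain to be green. We denote its worst-case regret by $R^{\rm rc}$.

Throughout, $\varepsilon$ is sufficiently small. The threshold for $\varepsilon$ and the constants in $O(\cdot)$ depend only on the nominal data of Problem 1. They do not depend on the profile, scenario or policy, except that they may depend on $\alpha$ in statements about a fixed power law.

## III. Main Results

We first define the quantity that solves Problem 2. Put
$$\kappa=\rho_u\bar v^2,\qquad \sigma(s)=\frac{s^3}{3\kappa},\qquad \sigma_0=\sigma(\tau_0).$$
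With $s$ seconds to go, shifting the crossing by a small time $d$ costs about $d^2/\sigma(s)$ beyond the linear term. We therefore measure the remaining time by $\sigma$.

Let $\Delta$ be the least concave majorant on $[0,\sigma_0]$ of the function $\sigma(s)\mapsto\delta(s)$. It is continuous, with $\Delta(0)=\delta(0)$ and $\Delta(\sigma_0)=\varepsilon$. Its slope $g=\Delta'$ is nonnegative and nonincreasing. Define
$$P(g)=\min\{g,\lambda\},\qquad N(g)=\begin{cases}g,&g\le\lambda,\\ 2\sqrt{\lambda g}-\lambda,&g>\lambda,\end{cases}\qquad \varphi(g)=\frac{N(g)^2}4,$$
and
$$\Phi=\lambda\delta(0)+\int_0^{\sigma_0}\varphi(g(\sigma))\,d\sigma,\qquad \eta=\varepsilon\sqrt\Phi. \tag{4}$$
Substitution in the two ranges of $g>0$ gives
$$\varphi=\frac{gPN}{P+N}-\frac{PN}4=\frac{P^2}4+\lambda\Big(g-\frac{P+N}2\Big), \tag{5}$$
$$P\le N\le\min\{g,2\sqrt{\lambda g}\}. \tag{6}$$
By (6), $\varphi(g)\le\lambda g$. Also, $\varphi$ is convex and so lies above its tangent at $\varepsilon/\sigma_0\le\lambda$. Integrating these two bounds yields
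$$\frac{\varepsilon^2}{4\sigma_0}\le\Phi\le\lambda\varepsilon,\qquad\text{so}\qquad \varepsilon^2=O(\eta),\quad \eta=O(\varepsilon^{3/2}). \tag{7}$$

Two lemmas are used repeatedly. The first collects properties of the fixed-time solution, whose form is due to [1].

**Lemma 1.** *Fix a time $t$ and a state $(x,v)$ with $x<l$ and $v\in[v_{\min},v_{\max}]$. Let $F_t(\theta)$ be the least remaining cost with crossing time $\theta$.*

*(a) $F_t$ is quasiconvex.*

*(b) Call $\theta>t$ regular if, for some $c$, the control $u_\theta(t')=\operatorname{sat}(c(\theta-t'))$ reaches the light at time $\theta$ with a speed $v_f\in(v_{\min},v_{\max})$. The regular times form an open set on which $c$ and $v_f$ are $C^1$ functions of $\theta$. For regular $\theta$, the control $u_\theta$ is optimal, every admissible $u$ with $t_p=\theta$ costs at least $F_t(\theta)+\rho_u\|u-u_\theta\|^2$, and*
$$F_t'(\theta)=\rho_t-2\rho_ucv_f. \tag{8}$$

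*(c) At a regular time, $F_t'=0$ implies $F_t''>0$. For bounded $c$ and $S=\theta-t$,*
$$v_f'=O(1/S),\qquad F_t''=6\rho_uv_f^2/S^3+O(1/S). \tag{9}$$

See Appendix A for the proof.

The second lemma linearizes the problem around $\bar u$. For a control $u$ and $\tau\in W_0$, put
$$w=\frac{\omega(\bar u-u)}{\bar v},\qquad Y=\omega(\tau_0-\tau)+\int_0^{\tau_0}(\tau_0-t)w(t)\,dt. \tag{10}$$

**Lemma 2.** *Let Assumption 1 hold and $\tau\in W_0$.*

*(a) For a constant $\gamma>0$, we have $F(\theta)-F(\tau)\ge\gamma|\theta-\tau|$ for all $\theta\in\mathcal G(\tau)$. In particular, $R=J(u)-F(\tau)$.*

*(b) If $\|w\|=O(\sqrt\Phi)$, then for $|t-\tau_0|=O(\varepsilon)$,*
$$x(t)-l=\bar v(t-\tau-\omega Y)+O(\eta).$$
*Moreover, replacing $\tau_0$ by $\tau_0+\varepsilon$ in the integral in (10) changes $Y$ by $O(\eta)$.*

*(c) If $u$ is admissible, $t_p\in\mathcal G(\tau)$ and $R\le\Phi$, then $y=\omega(t_p-\tau)$ satisfies*
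$$y\ge0,\qquad y=Y+O(\eta),\qquad R\ge\kappa\|w\|^2+\lambda y-O(\eta).$$

See Appendix B for the proof.

### A. Optimal Policies

**Theorem 1.** *Under Assumption 1, for small $\varepsilon$ and every accuracy profile,*
$$R^*=\Phi+O(\varepsilon\sqrt\Phi).$$

*Proof of the lower bound.* We average over a finite family of scenarios and use a martingale as the multiplier of the constraint $y\ge0$. Martingale multipliers are classical in stochastic optimization [11], [12]. Here the same martingale also drives the countdown.

It suffices to consider a policy whose worst-case regret is at most $\Phi$. Choose $\tau_0=s_0>s_1>\dots>s_n=0$ with $\Delta(\sigma(s_i))=\delta(s_i)$, and put
$$d_i=\delta(s_{i-1})-\delta(s_i),\qquad e_i=\sigma(s_{i-1})-\sigma(s_i),\qquad g_i=d_i/e_i.$$
Concavity gives $g_1\le\dots\le g_n$. Put $d_{n+1}=\delta(0)$ and choose any $g_{n+1}>g_n$.

Write $P_i=P(g_i)$ and $N_i=N(g_i)$. The intervals $[-N_i,P_i]$ contain 0 and increase with $i$. Hence there is a martingale $p_0=0,p_1,\dots,p_{n+1}$ with $p_i\in\{-N_i,P_i\}$. Since its mean is zero,
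$$\mathbb E\,p_i^+=\frac{P_iN_i}{P_i+N_i},\qquad \mathbb E\,p_i^2=P_iN_i, \tag{11}$$
where both are zero if $g_i=0$. The final value $q=p_{n+1}$ satisfies $q\le\lambda$ and $\mathbb Eq=0$, so $\mathbb E|q|\le2\lambda$.

Start from $W_0$. At time $\tau_0-s_{i-1}$, for $i=1,\dots,n+1$, cut a piece of length $d_i$ off the window. Cut at the safe end if $p_i>0$, and at the other end otherwise. At time $\tau_0$ a single point remains, which we take as $\tau$.

On $T_i=[\tau_0-s_{i-1},\tau_0-s_i)$ the width is $\delta(s_i)\le\delta(\tau-t)$, so every outcome is a scenario. Also
$$\omega(\tau_0-\tau)=\text{constant}+\sum_{i=1}^{n+1}d_i\mathbf 1\{p_i>0\}.$$
Since $y\ge0$ and $q\le\lambda$, Lemma 2(c) gives
$$R\ge\kappa\|w\|^2+qY-(1+|q|)\,O(\eta). \tag{12}$$

By causality, $w$ on $T_i$ is a function of $p_1,\dots,p_i$. With $s=\tau_0-t$, the martingale property and completion of the square give
$$\mathbb E\int_{T_i}(\kappa w^2+qsw)\,dt=\mathbb E\int_{T_i}(\kappa w^2+p_isw)\,dt\ge-\frac{e_i}4\,\mathbb E\,p_i^2.$$
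Likewise, $\mathbb E[q\mathbf 1\{p_i>0\}]=\mathbb E\,p_i^+$. Take expectations in (12) and use (11) and the first identity in (5):
$$\mathbb ER\ge\sum_{i=1}^ne_i\varphi(g_i)+\delta(0)\,\mathbb E\,p_{n+1}^+-O(\eta).$$
The worst-case regret is at least $\mathbb ER$, and the error constant does not depend on the grid or on $g_{n+1}$. Letting $g_{n+1}\to\infty$ turns the second term into $\lambda\delta(0)$.

Finally, $\Delta$ is affine on each interval complementary to the closed set where it touches $\delta$. Let the grids increase to a dense subset of this set. The concave piecewise linear interpolants converge to $\Delta$, so their slopes converge to $g$ almost everywhere. By Fatou's lemma, the lower limit of the sums is at least $\int\varphi(g)\,d\sigma$. Thus $R^*\ge\Phi-O(\eta)$. ∎

*Proof of the upper bound.* Fix $\bar s\in(0,\tau_0)$ such that the nominal acceleration and speed are strictly inside their limits for $t\ge\tau_0-\bar s$. Put
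$$\tau_1=\tau_0+\varepsilon,\qquad \bar t=\tau_1-\bar s,\qquad \bar\sigma=\sigma(\bar s).$$
For $t\in[\bar t,\tau_1]$, write $s=\tau_1-t$, $\sigma=\sigma(s)$ and $g=g(\sigma)$. Integrals in $\sigma$ below run over $[0,\bar\sigma]$.

*The controller.* The step function $b(t)=\omega\beta(t)$ is nonincreasing, and (3) gives $0\le b(t)-\omega\tau\le\Delta(\sigma)$. We follow it by a continuous function $B$, starting from $B(\bar t)=b(\bar t)$. While $B>b$, let $B$ decrease at the same rate as $\Delta(\sigma)$. While $B=b$, keep $B$ constant. Put $\chi=\mathbf 1\{B>b\}$.

The inequality $0\le B-\omega\tau\le\Delta(\sigma)$ holds when $B=b$ and is preserved while $B>b$. Therefore
$$B(\tau_1)=b(\bar t)-\int\chi g\,d\sigma,\qquad 0\le B(\tau_1)-\omega\tau\le\delta(0). \tag{13}$$

Let $(\tilde P,\tilde N)=(P(g),N(g))$ where $g\le\lambda\tau_0/\varepsilon$, and $(\tilde P,\tilde N)=(0,0)$ elsewhere. For a constant $M>0$ to be chosen, define
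$$p=\chi\tilde P-(1-\chi)\tilde N,\qquad m=b(\bar t)-\omega\tau_0-\frac12\int\tilde N\,d\sigma+M\eta.$$
The policy applies $u=\bar u-\omega\bar vw$ until the vehicle crosses, where
$$w(t)=\frac s\kappa\Big(\frac m{\bar\sigma}-\frac p2\Big)\ \text{ on }[\bar t,\tau_1],\qquad w=0\ \text{ elsewhere}. \tag{14}$$
This is causal. For the analysis we continue (14) up to $\tau_1$ even if the vehicle crosses earlier. We take $\varepsilon$ so small that $M\eta\le\varepsilon$. Then $|m|\le3\varepsilon$, and the constants in the next two steps do not depend on $M$.

*Admissibility.* By (6), $\int|p|\,d\sigma\le\varepsilon$ and $p^2/4\le\varphi(g)$. Hence
$$\kappa\|w\|^2=\int\frac{p^2}4\,d\sigma+O(\varepsilon^2)=O(\Phi). \tag{15}$$
Concavity gives $\sigma g\le\varepsilon$. Where $p\ne0$ we also have $g=O(1/\varepsilon)$, so
$$s|p|\le2\sqrt\lambda\,(s^3g)^{1/3}g^{1/6}=O(\varepsilon^{1/6}).$$
Thus $w\to0$ uniformly, and (2) holds for small $\varepsilon$.

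*Safety.* Let $Y_1=\omega(\tau_0-\tau)+\int_{\bar t}^{\tau_1}sw\,dt$. From (13) and (14),
$$Y_1=M\eta+B(\tau_1)-\omega\tau+\int\chi\Big(g-\frac{\tilde P+\tilde N}2\Big)d\sigma. \tag{16}$$
By (6) and (13), $M\eta\le Y_1\le2\varepsilon$. Since $x$ is increasing, Lemma 2(b) gives
$$\omega(t_p-\tau)=Y_1+O(\eta). \tag{17}$$
Choose $M$ larger than the constant in (17). Then $0\le\omega(t_p-\tau)=O(\varepsilon)$, so the vehicle crosses on green in every scenario.

*Cost.* The control $\bar u$ is unsaturated on the support of $w$. Therefore
$$J\le F(\tau_0)+\rho_t(t_p-\tau_0)-2\rho_u\bar c\bar v\,\omega\int_0^{\tau_0}(\tau_0-t)w\,dt+\kappa\|w\|^2.$$
By Lemma 2(b), $\omega$ times the integral equals $t_p-\tau_0+O(\eta)$. By Lemma 1, $F(\tau)=F(\tau_0)+\omega\lambda(\tau-\tau_0)+O(\varepsilon^2)$. It follows that
$$R\le\lambda\omega(t_p-\tau)+\kappa\|w\|^2+O(\eta).$$
Using (13) and (15)–(17), we obtain
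$$R\le\lambda\delta(0)+\int\Big[\frac{p^2}4+\lambda\chi\Big(g-\frac{\tilde P+\tilde N}2\Big)\Big]d\sigma+O(\eta).$$
Where $g\le\lambda\tau_0/\varepsilon$, the integrand equals $\varphi(g)$ for both values of $\chi$, by the definition of $\varphi$ and by (5). Elsewhere it is at most $\lambda g=(1+O(\sqrt\varepsilon))\varphi(g)$. Since $\sqrt\varepsilon\,\Phi=O(\eta)$ by (7), we conclude that $R\le\Phi+O(\eta)$. ∎

**Remark 1.** The controller switches between two precomputed accelerations, chosen so that regret accrues at the same rate whichever end of the window moves. Where $g\le\lambda$, the switching term follows the movements of the midpoint of $[B-\Delta,B]$. Re-calculation aims at the safe end instead. The controller (14) needs to know $\delta$, whereas re-calculation does not.

### B. The Re-calculation Policy

Put $\delta^{-1}(h)=\min\{s\ge0:\delta(s)\ge h\}$ and, with $1/0=\infty$,
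$$\Psi=\int_0^\varepsilon\min\Big\{\lambda,\ 6\kappa\int_h^\varepsilon\frac{dh'}{\delta^{-1}(h')^3}\Big\}\,dh. \tag{18}$$

**Theorem 2.** *Under Assumption 1, for small $\varepsilon$ and every accuracy profile,*
$$R^{\rm rc}=\Psi+O(\varepsilon\sqrt\Phi)\qquad\text{and}\qquad\Psi\le16\,\Phi.$$
*Consequently, $\limsup R^{\rm rc}/R^*\le16$ along any family of profiles with $\varepsilon\to0$ and $\Phi/\varepsilon^2\to\infty$.*

*Proof. Step 1: $\Psi\le16\Phi$.* Replacing $\delta$ by its majorant decreases $\delta^{-1}$ and so increases $\Psi$. The substitution $h=\Delta(\sigma)$ then gives
$$\Psi\le\lambda\delta(0)+\int_0^{\sigma_0}g(\sigma)\min\Big\{\lambda,\ 2\int_\sigma^{\sigma_0}\frac{g(z)}z\,dz\Big\}d\sigma. \tag{19}$$
On $\{g>\lambda\}$ the integrand is at most $\lambda g\le4\varphi(g)$.

The set $\{g\le\lambda\}$ is a final segment of $[0,\sigma_0]$. Let $f=g$ there and $f=0$ elsewhere. Hardy's inequality [14, Thm. 327] states that $z\mapsto z^{-1}\int_0^zf$ has $L^2$ norm at most $2\|f\|$. By Fubini's theorem and the Cauchy–Schwarz inequality, this segment contributes at most
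$$2\int_0^{\sigma_0}\frac{f(z)}z\int_0^zf(\sigma)\,d\sigma\,dz\le4\|f\|^2=16\int_{\{g\le\lambda\}}\varphi(g)\,d\sigma.$$
Adding the contributions proves $\Psi\le16\Phi$.

*Step 2: the sequence of plans.* Fix a scenario. Call $\omega(\beta(t)-\tau)$ the *gap*, and let $h_0\le\varepsilon$ be its initial value. For $0<h\le h_0$, let $t(h)\le\tau$ be the first time at which the gap is below $h$. Put
$$s(h)=\tau-t(h),\qquad S(h)=s(h)+\omega h.$$
The function $s(h)$ is nondecreasing. By Lemma 2(a), the first plan crosses at $\tau+\omega h_0$.

We describe the later plans by continuation. When an announcement lowers the gap, freeze the state and lower $h$ continuously to the new gap, following the regular plan with crossing time $\tau+\omega h$. This plan has $S(h)$ seconds to go. Put
$$\Lambda(h)=\omega(\rho_t-2\rho_ucv_f).$$
Between announcements, $c$ and $v_f$ do not change, so $\Lambda$ and $v_f$ are continuous in $h$. Stop for good at the value $h_*$ at which $\Lambda$ first vanishes, $h$ reaches 0, or the vehicle crosses.

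Initially $\Lambda=\lambda+O(\varepsilon)$ and $v_f=\bar v+O(\varepsilon)$. As long as $0\le\Lambda\le2\lambda$ and $v_f$ stays in a fixed compact neighborhood of $\bar v$ inside the speed limits, $c$ is bounded and (9) applies. Put $K(h)=\int_h^{h_0}S^{-3}$. Hölder's inequality gives $\int_h^{h_0}S^{-1}\le\varepsilon^{2/3}K^{1/3}$, so
$$v_f=\bar v+O(\varepsilon+\varepsilon^{2/3}K^{1/3}),\qquad \lambda-\Lambda=6\rho_u\int_h^{h_0}\frac{v_f^2}{S^3}+O(\varepsilon+\varepsilon^{2/3}K^{1/3}).$$
Since $\Lambda\ge0$ and $v_f\ge v_{\min}$, the second relation forces $K=O(1)$. Hence $S$ cannot reach zero during a continuation, $v_f=\bar v+O(\varepsilon^{2/3})$, and $\Lambda\le\lambda+O(\varepsilon^{2/3})$. The plans therefore remain regular down to $h_*$, and
$$\lambda-\Lambda=6\kappa K+O(\varepsilon+\varepsilon^{2/3}K^{1/3}),\qquad K=O(1)\qquad\text{on }[h_*,h_0]. \tag{20}$$

We check that these are the plans that re-calculation selects. After each continuation, either the plan crosses at $\beta(t)$ with $\omega F_t'>0$, or it has $F_t'=0$. By Lemma 1(a) and (c), its crossing time uniquely minimizes $F_t$ on the half-line $\omega(\theta-\beta(t))\ge0$.

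The previous plan always remains feasible, so the re-calculated plan has total cost at most $F(\tau_0)+O(\varepsilon)$. By Lemma 2(a), it crosses within $O(\varepsilon)$ of $\tau_0$, where $\mathcal G(\beta(t))$ coincides with this half-line. The two plans therefore agree. Once $\Lambda=0$, the same argument shows that the plan never changes again.

By (8), the total planned cost has derivative $\Lambda$ with respect to $h$. Its initial value is $F(\tau+\omega h_0)=F(\tau)+\lambda h_0+O(\varepsilon^2)$. Setting $\Lambda=0$ on $[0,h_*)$, we get
$$R=\int_0^{h_0}(\lambda-\Lambda)\,dh+O(\varepsilon^2). \tag{21}$$

*Step 3: the regret in one scenario.* Put
$$I(h)=\int_h^{h_0}s(h')^{-3}\,dh',\qquad H=\min\{\lambda,6\kappa I\}.$$
For $t<t(h)$ we have $h\le|W(t)|\le\delta(\tau-t)$. By continuity, $s(h)\ge\delta^{-1}(h)$, and so
$$\int_0^{h_0}H\,dh\le\Psi\le16\Phi. \tag{22}$$
We claim that
$$R=\int_0^{h_0}H\,dh+O(\eta). \tag{23}$$

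Let $r=\varepsilon/\sqrt\Phi$ and $\zeta=\eta^{1/3}$. By (7), $\varepsilon/\zeta\to0$ and $\varepsilon/\zeta=O(r)$. Since $\varepsilon^{2/3}K^{1/3}=(rK)^{1/3}\eta^{1/3}$ and $\eta=O(\Phi)$, Young's inequality shows that the error in (20) is $O(rK+\sqrt\Phi)$. Let $h_1$ be the supremum of the $h$ with $s(h)\le\zeta$, or 0 if there are none.

For $h\ge\max\{h_1,h_*\}$ we have $K=(1+O(\varepsilon/\zeta))I$. Thus $I=O(1)$, and hence $I=O(H)$. Since $\lambda-\Lambda\le\lambda$, equation (20) gives
$$|\lambda-\Lambda-H|=O(rH+\sqrt\Phi). \tag{24}$$

If $h_*>h_1$, then $t(h_*)<\tau-\zeta<\tau_0$, which precedes every planned crossing. The continuation must then have stopped because $\Lambda(h_*)=0$. For $h<h_*$ we have $\Lambda(h)=0$ and $H(h_*)\le H(h)\le\lambda$, so (24) extends to these $h$. Thus (24) always holds for $h>h_1$.

For $h<h_1$ we have $I(h)\ge(h_1-h)/\eta$. If $h_*<h_1$, then $S\le2\zeta$ on $(h_*,h_1)$, and $K(h_*)=O(1)$ gives $h_1-h_*=O(\eta)$. Hence $\lambda-\Lambda=H=\lambda$ on $[0,h_1]$, except on an interval of length $O(\eta)$ where both are bounded.

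Now integrate, using (21), (22) and $r\Phi=\varepsilon\sqrt\Phi=\eta$. This proves (23), and therefore $R^{\rm rc}\le\Psi+O(\eta)$.

*Step 4: a worst scenario.* Let $\tau$ be the end of $W_0$ that is not safe, and choose a grid $\tau=s_0>\dots>s_n=0$ of mesh $\mu$. On $[\tau-s_{i-1},\tau-s_i)$, announce the window with endpoints $\tau$ and $\tau+\omega\delta(s_i)$. Then $s(h)\le\delta^{-1}(h)+\mu$, and $h_0\to\varepsilon$ as $\mu\to0$. By Fatou's lemma and (22), $\int H\to\Psi$. Hence (23) gives $R^{\rm rc}\ge\Psi-O(\eta)$.

The last assertion of the theorem follows from Theorem 1. ∎

### C. Power-Law Countdowns

**Corollary 3.** *Let Assumption 1 hold, fix $\alpha>0$, and let $\delta(s)=\varepsilon\min\{1,s/\tau_0\}^\alpha$. For $\alpha<3/2$, put*
$$s_*=\Big(\frac{\alpha\kappa\varepsilon}{\lambda\tau_0^\alpha}\Big)^{\frac1{3-\alpha}},\qquad A_\alpha=\frac{(3-\alpha)^2(6-\alpha)}{6(3+\alpha)(3-2\alpha)},\qquad C_\alpha=\frac{3-\alpha}{3-2\alpha}\Big(\frac6{3-\alpha}\Big)^{\frac\alpha{3-\alpha}},$$
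*so that $\delta(s_*)$ is proportional to $\varepsilon^{3/(3-\alpha)}$. As $\varepsilon\to0$, the regrets behave as in Table I, where the first three rows hold up to factors $1+o(1)$. In particular, the constant 16 in Theorem 2 is best possible.*

**Table I. Optimal regret and regret of re-calculation**

| $\alpha$ | $R^*$ | $R^{\rm rc}$ | $\lim R^{\rm rc}/R^*$ |
|---|---|---|---|
| $0<\alpha<3/2$ | $A_\alpha\lambda\delta(s_*)$ | $C_\alpha\lambda\delta(s_*)$ | $C_\alpha/A_\alpha$ |
| $\alpha=1$ | $\frac56\sqrt{\kappa\lambda}\,(\varepsilon/\tau_0)^{3/2}$ | $2\sqrt{3\kappa\lambda}\,(\varepsilon/\tau_0)^{3/2}$ | $12\sqrt3/5\approx4.16$ |
| $\alpha=3/2$ | $\frac{3\kappa}{8\tau_0^3}\varepsilon^2\ln\frac1\varepsilon$ | $\frac{6\kappa}{\tau_0^3}\varepsilon^2\ln\frac1\varepsilon$ | $16$ |
| $\alpha>3/2$ | $O(\varepsilon^2)$ | $O(\varepsilon^2)$ | not determined |

The calculations are in Appendix C.

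### D. Crossing at a Speed Limit

Some profiles in [1] reach a speed limit and cruise to the light. For these, the rates in Table I fail.

**Theorem 4.** *Suppose that Assumption 1(i) holds and that $F$ is $C^1$ near $\tau_0$ with $\omega F'(\tau_0)>0$. Suppose also that there are $c_0>0$ and $t_c\in(0,\tau_0)$ with the following property. For every $\theta$ near $\tau_0$, the optimal control with $t_p=\theta$ is $u_\theta=\operatorname{sat}(c_\theta(t_\theta-t)^+)$, where $c_\theta\ge c_0$ and the speed reaches $v_{\max}$ at time $t_\theta\le t_c$. Then, for a constant $\gamma'>0$ and small $\varepsilon$,*
$$R^*\ge\gamma'\,\delta(\tau_0-t_c).$$
*The same holds with $c_\theta\le-c_0$ and $v_{\min}$. In particular, $R^*$ is at least of order $\varepsilon$ for every power law.*

*Proof.* The proof of Lemma 2(a) applies unchanged. We may assume $R\le\varepsilon$, so that $\theta=t_p$ is near $\tau_0$. Let $x_\theta$ be the trajectory of $u_\theta$. The projection property of $\operatorname{sat}$ gives
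$$\int u_\theta(u-u_\theta)\,dt\ge c_\theta\big(x(t_\theta)-x_\theta(t_\theta)\big)=c_\theta\int_{t_\theta}^\theta(v_{\max}-v)\,dt.$$
Hence
$$R\ge\gamma|\theta-\tau|+2\rho_uc_0\int_{t_c}^\theta(v_{\max}-v)\,dt,$$
which implies $l-x(t_c)=v_{\max}(\tau-t_c)+O(R)$.

Announce $[\tau_0,\tau_0+\delta(\tau_0-t_c)]$ until time $t_c$, and then reveal either endpoint as $\tau$. The position $x(t_c)$ is the same in both scenarios, so in one of them $R\ge\gamma'\delta(\tau_0-t_c)$. The case of $v_{\min}$ follows by reversing signs. ∎

## IV. Numerical Examples

We take the example of [1] in which a vehicle with $v_0=21.5791$ m/s is 200 m from a light that turns green at $\tau_0=20$ s. The weights are $\rho_t=0.0133$ and $\rho_u=9.2798\times10^{-4}$. The nominal control starts at $-1.74$ m/s², above $u_{\min}=-2.9$ m/s². It crosses at $\bar v=4.21$ m/s, above $v_{\min}=2.78$ m/s. We find $\lambda=0.01398$ and $\kappa=0.01645$, and Assumption 1 holds by Lemma 1(a).

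Table II lists $\Phi/\lambda$ and $\Psi/\lambda$ for power laws with $\varepsilon=1$ s, where $\alpha=0$ means $\delta\equiv\varepsilon$. Division by $\lambda$ expresses a cost as an equivalent delay of the switch. The entries are evaluations of (4) and (18). They omit the $O(\eta)$ terms and are not simulations.

**Table II. Leading terms for a one-second initial window**

| $\alpha$ | $\Phi/\lambda$ (s) | $\Psi/\lambda$ (s) | $\Psi/\Phi$ |
|---|---|---|---|
| 0 | 1 | 1 | 1 |
| 1/2 | 0.122 | 0.222 | 1.8 |
| 1 | 0.0101 | 0.0411 | 4.1 |
| 3/2 | 0.00057 | 0.0062 | 11 |

In this example the shape of the profile changes the leading term by three orders of magnitude, while the choice between the two policies changes it by at most a factor of 11. The largest ratios occur where both losses are small.

## V. Conclusions

For small timing uncertainty and under Assumption 1, we determined the least worst-case regret of a deterministic policy in the ECO-AND problem, and the regret of re-calculating the solution of [1], both up to $O(\varepsilon\sqrt\Phi)$. When the regret is of larger order than $\varepsilon^2$, no policy improves on re-calculation asymptotically by more than a factor of 16. An explicit controller gains exactly that factor for a window that narrows with exponent $3/2$.

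Several cases remain open. When $\Phi=O(\varepsilon^2)$, our error term is as large as the main term, so the ratio is not determined. We have also not treated randomized policies, or windows wide enough to leave the choice of green interval in doubt.

## Appendix A: Proof of Lemma 1

(a) We use the squared speed as a function of position, a standard device in path tracking [13]. With $E=v^2/2$ we have $u=dE/dx$, and (2) defines a convex set of functions $E$. The remaining cost is
$$\int\frac{\rho_t+\rho_u(dE/dx)^2}{\sqrt{2E}}\,dx.$$
The function $(\rho_t+\rho_uu^2)/v$ is jointly convex and nonincreasing in $v>0$, and $\sqrt{2E}$ is concave. The cost is therefore convex in $E$.

Along the segment between two admissible functions $E$, the crossing time varies continuously and the cost is at most the larger endpoint cost. This proves quasiconvexity.

(b) Put $S=\theta-t$ and $U(s)=\operatorname{sat}(cs)$. Let $a\in(0,S]$ be the length of the unsaturated part of $[0,S]$, so that $U(S)=ca$. Then
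$$l-x=vS+\int_0^SsU\,ds,\qquad v_f=v+\int_0^SU\,ds=v+caS-\tfrac12ca^2.$$
The right side of the first equation is $C^1$ in $(c,S)$, with $c$-derivative $a^3/3>0$. The implicit function theorem gives openness and
$$c'=-\frac{3(v+caS)}{a^3},\qquad v_f'=ca+\frac{a^2c'}2. \tag{25}$$
The speed under $u_\theta$ is monotone, so $u_\theta$ is admissible.

Write an admissible $u$ with $t_p=\theta$ as a function of the time to go $s$. Then $(U-cs)(u-U)\ge0$ pointwise and $\int_0^Ss(u-U)\,ds=0$. Hence $\int U(u-U)\,ds\ge0$, which gives $\|u\|^2\ge\|U\|^2+\|u-U\|^2$. Finally,
$$F_t'=\rho_t+\rho_u\big(c^2a^2+\tfrac23ca^3c'\big)=\rho_t-2\rho_ucv_f.$$

(c) We have $F_t''=-2\rho_u(c'v_f+cv_f')$. If $F_t'=0$, then $c\ge0$. In that case (25) gives $c'<0$ and $v_f'<0$, so $F_t''>0$.

If $a=S$, then (25) reads
$$c'=-\frac{3v_f}{S^3}-\frac{3c}{2S},\qquad v_f'=-\frac{3v_f}{2S}+\frac{cS}4,$$
and (9) follows because $S\le l/v_{\min}$. If $a<S$, then $a\ge\min\{u_{\max},|u_{\min}|\}/|c|$. For bounded $c$, both $a$ and $S$ are then bounded away from zero, so all terms in (9) are bounded and (9) holds again. ∎

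## Appendix B: Proof of Lemma 2

(a) By Lemma 1, $\omega F'\ge\lambda/2$ on a fixed open interval around $\tau_0$. This proves the inequality for $\theta$ in that interval. On the rest of $\mathcal G$, lower semicontinuity, compactness and Assumption 1(i) show that $F$ exceeds $F(\tau_0)$ by a positive constant. Since $F(\tau)=F(\tau_0)+O(\varepsilon)$, and $F$ is finite only on a bounded set, the inequality holds there too for a suitable $\gamma$.

(b) Let $\bar x$ be the trajectory of $\bar u$, and put
$$z(t)=x(t)-\bar x(t)=-\omega\bar v\int_0^t(t-t')w(t')\,dt'.$$
By the Cauchy–Schwarz inequality, $|\dot z|=O(\sqrt\Phi)$ on bounded intervals. Hence $z(t)=z(\tau_0)+O(\eta)$ for $|t-\tau_0|=O(\varepsilon)$. For such $t$ we also have $\bar x(t)=l+\bar v(t-\tau_0)+O(\varepsilon^3)$. Both assertions follow.

(c) By (a) and (7), $|t_p-\tau|\le R/\gamma=O(\varepsilon)$. Thus $y\ge0$ and $t_p$ is regular. Lemma 1(b) gives
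$$R\ge F(t_p)-F(\tau)+\rho_u\|u-u_{t_p}\|^2=\lambda y+\rho_u\|u-u_{t_p}\|^2+O(\varepsilon^2).$$
In particular, $\|u-u_{t_p}\|=O(\sqrt\Phi)$. Since $c$ is $C^1$ and $\operatorname{sat}$ is Lipschitz, $\|u_{t_p}-\bar u\|=O(\varepsilon)$. Therefore
$$\kappa\|w\|^2=\rho_u\|u-\bar u\|^2=\rho_u\|u-u_{t_p}\|^2+O(\eta)=O(\Phi).$$
This proves the bound on $R$. Part (b) at $t=t_p$ gives $y=Y+O(\eta)$. ∎

## Appendix C: Calculations for Table I

For $\alpha<3$ the profile is already concave in $\sigma$. With $s_*$ given by the formula in Corollary 3,
$$g=\lambda(s/s_*)^{\alpha-3},\qquad \lambda s_*^3/\kappa=\alpha\delta(s_*).$$
Substituting $z=s/s_*$ in (4) gives
$$\Phi=\alpha\lambda\delta(s_*)\Big[\int_0^1\Big(z^{(\alpha-1)/2}-\frac z2\Big)^2dz+\frac14\int_1^{\tau_0/s_*}z^{2\alpha-4}dz\Big]. \tag{26}$$

Inequality (19) is now an equality, and the second entry of its minimum is $\frac6{3-\alpha}(g(\sigma)-g(\sigma_0))$. Dropping $g(\sigma_0)=O(\varepsilon)$ changes $\Psi$ by $O(\varepsilon^2)$. The remaining term equals $\lambda$ at $\hat s=s_*(6/(3-\alpha))^{1/(3-\alpha)}$. Hence
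$$\Psi=\lambda\delta(\hat s)\Big[1+\alpha\int_1^{\tau_0/\hat s}z^{2\alpha-4}dz\Big]+O(\varepsilon^2). \tag{27}$$

*Case I: $\alpha<3/2$.* The bracket in (26) tends to
$$\frac1\alpha-\frac2{\alpha+3}+\frac1{12}+\frac1{4(3-2\alpha)}=\frac{A_\alpha}\alpha,$$
and the bracket in (27) tends to $(3-\alpha)/(3-2\alpha)$. Since $\Phi/\varepsilon^2\to\infty$, Theorems 1 and 2 give the first row. The second row follows from $A_1=5/6$ and $C_1=2\sqrt3$.

*Case II: $\alpha=3/2$.* Here $\lambda\delta(s_*)=3\kappa\varepsilon^2/(2\tau_0^3)$ and $\delta(\hat s)=4\delta(s_*)$. Both integrals of $z^{-1}$ equal $\frac23\ln(1/\varepsilon)+O(1)$. Again $\Phi/\varepsilon^2\to\infty$, and the third row follows.

*Case III: $\alpha>3/2$.* The function $g/\varepsilon$ does not depend on $\varepsilon$ and is square integrable. For $\alpha\ge3$ it is constant, because the majorant is linear. By (6), $\Phi\le\frac14\int g^2\,d\sigma=O(\varepsilon^2)$, so both regrets are $O(\varepsilon^2)$. ∎
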